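# Sketching ordered moments of all orders at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyons and Oberhauser sketch the ordered moments of a stream up to order $M$ in $O(\epsilon^{-M}\log\frac1\delta)$ memory units, and each query may fail with probability $\delta$. We give a deterministic one-pass sketch of $O(\epsilon^{-1})$ memory units that attains the same accuracy for every coordinate of the untruncated signature. This is optimal, since letter frequencies alone need as much. The sketch is itself a short stream, and it also approximates subsequence counts.

## 1. Introduction

### 1.1. The streaming problem

Let $A$ be a finite alphabet. We read once, from left to right, a stream $\sigma=(\lambda_i,a_i)_{i=1}^L$ of events with weights $\lambda_i>0$ and letters $a_i\in A$. Lyons and Oberhauser [12] describe $\sigma$ by either of two series in non-commuting letters,
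$$\Phi(\sigma)=\prod_{i=1}^L\exp(\lambda_ia_i),\qquad \Psi(\sigma)=\prod_{i=1}^L(1+\lambda_ia_i).$$
The first is the signature of the lattice path traced by $\sigma$, and the second counts weighted subsequences. Their coefficients $\Phi_w,\Psi_w$, indexed by words $w$, are the *ordered moments* of the stream.

Write $\|f\|_{(m)}=\sum_{|w|=m}|f_w|$. The problem is to store little and still return estimates with
$$|\hat\Phi_w-\Phi_w(\sigma)|\le\epsilon\,\|\Phi(\sigma)\|_{(|w|)},\tag{1.1}$$
and likewise for $\Psi$.

### 1.2. Examples

For a single letter $w$, (1.1) is the usual frequency query. Longer words can depend on events that frequency queries ignore. Take
$$\sigma=\big((1/m,\,b),\ (1-1/m,\,a)\big).$$
The letter $b$ is arbitrarily rare, yet $ba^{m-1}$ carries a share $(1-1/m)^{m-1}\ge1/\mathrm e$ of level $m$ of $\Phi(\sigma)$. So it is not enough to keep the frequent letters, or to approximate the path within a fixed fraction of its length.

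### 1.3. Sketching

The main theorem of [12] hashes the letters, as in the count-min sketch [6], and stores the truncated features of the hashed streams. For each word of length at most $M$ it obtains (1.1) with probability $1-\delta$, using $O(\epsilon^{-M}\log\frac1\delta)$ memory units.

We instead compute a short stream $\tau$ and answer with $\hat\Phi=\Phi(\tau)$. This sketch has four properties.

1. **(All orders)** One sketch satisfies (1.1) for all words of all lengths.
2. **(Optimal memory)** It takes $O(1/\epsilon)$ memory units, with an absolute constant.
3. **(No randomness)** It never fails, even if events and queries are chosen adaptively.
4. **(Concatenation)** Sketches of consecutive pieces can be combined any number of times with the same size and error bounds.

**Remark 1.** Theorem 10 of [12] is printed with the norm of level $M$ for all $|w|\le M$. Its proof, through Proposition 23 there, gives the norm of level $|w|$. We use this scale-invariant form.

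### 1.4. Related work and contributions

Besides [12], the closest work falls into four groups.

1. Tensor sketches [2, 14, 15] avoid exponential growth in the degree. Random projections and tensor sketches have been applied to truncated signature kernels [17, 18], with one vector stored per level. The same idea solves (1.1) with $O(M\epsilon^{-1}\log\frac1\delta)$ counters: run count-min on each level with the word hash $\sum_jh_j(w_j)\bmod\lceil2/\epsilon\rceil$, for independent $h_j$. This is the best bound we can extract from earlier work, and we take it as the benchmark.
2. For letter frequencies, the deterministic algorithm of Misra and Gries [13] needs $O(1/\epsilon)$ counters. We use it as a component, together with its tail analysis [4] and its merging rule [1]. Our rule for joining events resembles that of quantile summaries [8].
3. Persistent sketches [16, 20] answer frequency queries about the past. Paths can be shortened by streaming simplification in fixed dimension [5], or described by log-signatures over subintervals [7]. These works have different error criteria.
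4. In the regularity and limit theory of words [3, 10], letter counts over intervals control the densities of subsequences of a fixed length. Lemma 9 below is a counting lemma of this kind.

Our contribution is to remove the dependence on $M$ altogether. The proof rests on one quantity: the weight that must be deleted from $\sigma$ to leave $k$ runs. The distortion caused by the algorithm is at most proportional to this quantity. On the other hand, as the quantity grows, every word's share of its level decays exponentially. Together these effects give an error of $O(1/k)$ at every level.

### 1.5. Applications and lower bounds

Section 2 defines the sketch and Section 3 analyses it. Section 4 treats pattern queries and heavy patterns. The appendices contain the extension to $\Psi$ with unequal weights, the lower bounds, and pseudocode.

## 2. From long streams to short streams

### 2.1. Features and norms

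Put $[L]=\{1,\dots,L\}$ and $\|\sigma\|=\sum_i\lambda_i$. For $S\subset[L]$ write
$$\lambda(S)=\sum_{i\in S}\lambda_i,\qquad \lambda^S=\prod_{i\in S}\lambda_i.$$
The set $S$ *spells* the word obtained by reading its letters in stream order. Then
$$\Psi_w(\sigma)=\sum_{S\text{ spells }w}\lambda^S,\qquad \|\Psi(\sigma)\|_{(m)}=e_m:=\sum_{|S|=m}\lambda^S,\qquad \|\Phi(\sigma)\|_{(m)}=\frac{\|\sigma\|^m}{m!}.$$
Let $\sigma^{(n)}$ be the stream in which each event $(\lambda,a)$ is replaced by $n$ consecutive copies of $(\lambda/n,a)$. Coordinate by coordinate,
$$\Phi(\sigma)=\lim_{n\to\infty}\Psi(\sigma^{(n)}).\tag{2.1}$$

### 2.2. Runs and residuals

A *run* of a word is a maximal block of equal consecutive letters. For a nonempty word $w$, let $\partial w$ be the set of words obtained by deleting one letter, and put $\Psi_{\partial w}=\sum_{v\in\partial w}\Psi_v$.

Deleting positions $r<r'$ gives the same word exactly when $w_r=w_{r+1}=\dots=w_{r'}$. So the elements of $\partial w$ correspond bijectively to the runs of $w$, a standard fact about deletion codes [11].

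**Definition 2.** For $k\ge1$, the *residual* of $\sigma$ is
$$\operatorname{res}_k(\sigma)=\min\{\lambda([L]\setminus G):\ G\text{ spells a word with at most }k\text{ runs}\}.$$

We have $\operatorname{res}_k(\sigma^{(n)})=\operatorname{res}_k(\sigma)$. Indeed, a set containing one copy of an event can take the other copies without gaining a run. The residual is used only in the analysis.

### 2.3. States and sketches

A *state* is a pair $(\tau,\nu)$ consisting of a possibly empty stream and counters $\nu:A\to[0,\infty)$. Only positive counters are stored. The *raw state* of a stream is that stream together with the total weight of each letter. The *product* of two states concatenates their streams and adds their counters.

A *reduction* with parameter $k$ has two steps.

- **Prune.** Let $d$ be the $(5k+1)$-st largest counter, or $0$ if at most $5k$ counters are positive. Replace each $\nu_a$ by $\max(\nu_a-d,0)$. Discard from $\tau$ all events whose letter now has counter $0$.
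- **Join.** While $\tau$ has more than $35k$ events, choose two successive occurrences of one letter, remove the earlier, and add its weight to the later. Choose a pair that is adjacent in $\tau$ if one exists. Otherwise choose a pair of least total weight.

At most $5k$ letters survive pruning, so a pair to join always exists.

**Definition 3.** Cut $\sigma$ into consecutive pieces. Multiply their raw states in order, with any bracketing. Apply reductions at any stages, including the last. The stream $\tau$ of the resulting state is a *$k$-sketch* of $\sigma$.

## 3. Sketching all orders at once

A memory unit holds a real number, a letter or a pointer. All implied constants are absolute.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1$, let $k=\lceil C_0/\epsilon\rceil$, and let $\tau=(g_j,b_j)_j$ be a $k$-sketch of a stream $\sigma$.*

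1. *For every word $w$,*
$$|\Phi_w(\tau)-\Phi_w(\sigma)|\le\epsilon\,\|\Phi(\sigma)\|_{(|w|)}.$$
2. *If all $\lambda_i=1$, then $\hat\Psi=\prod_j(1+b_j)^{g_j}$ satisfies*
$$|\hat\Psi_w-\Psi_w(\sigma)|\le\epsilon\binom L{|w|}\qquad\text{for every }w\text{ with }|w|\le L/2.$$

*Algorithm 1 computes such a $\tau$ deterministically in one pass. It uses $O(1/\epsilon)$ memory units and $O(\log(2/\epsilon))$ amortized operations per event.*

3. *For arbitrary positive weights, $M\ge1$ and $0<\eta\le1$, a deterministic one-pass algorithm returns $\hat\Psi$ with $|\hat\Psi_w-\Psi_w(\sigma)|\le\epsilon\|\Psi(\sigma)\|_{(|w|)}$ for all $|w|\le M$. Its number of memory units is*
$$O\big(\eta^{-1}(\epsilon^{-1}+M)+M^{1+\eta}\big).$$

The proof also gives a tail bound with an explicit constant.

**Corollary 5.** *For every $k\ge1$, every $k$-sketch $\tau$ of $\sigma$ and every word $w$ of length $m\ge1$,*
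$$|\Phi_w(\tau)-\Phi_w(\sigma)|\le\frac{\operatorname{res}_k(\sigma)}{2k}\,\frac{\|\sigma\|^{m-1}}{(m-1)!}.$$

We note three consequences.

- For integer weights, all weights and counters stored by Algorithm 1 are integers at most $\|\sigma\|$. It therefore uses $O(\epsilon^{-1}\log(|A|\,\|\sigma\|))$ bits. For unit weights and $|A|,L\ge\epsilon^{-2}$, this is optimal among deterministic algorithms (Appendix B).
- For unit weights, storing the first $2M$ events as well extends part (2) to all $|w|\le M$, whatever $L$ is. The resulting bound $O(\epsilon^{-1}+M)$ is also matched in Appendix B.
- Part (3) gives $O(1/\epsilon)$ whenever $M\le\epsilon^{-1/2}$. With $\eta=1/\log_2(2M)$ it gives $O((\epsilon^{-1}+M)\log 2M)$ in all cases.

**Remark 6.** For $\Psi$ with unequal weights and large $M$, a gap of at most a factor $O(\log 2M)$ remains. We have not optimized $C_0$, and for short words Corollary 5 is numerically better. As in the main theorem of [12], weights must be positive.

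We prove parts (1) and (2) in the rest of this section, and part (3) in Appendix A.

### 3.1. Rearranged streams

**Definition 7.** A *$\theta$-rearrangement* of $\sigma$ consists of a set $D\subset[L]$ of discarded indices and a total order $\prec$ on $[L]$ such that:

- **(R1)** the orders $\prec$ and $<$ agree on indices outside $D$ that carry the same letter;
- **(R2)** for every letter $a$ and every index $j$,
$$\lambda\big(\{i:\ a_i=a,\text{ and either }i\in D\text{ or }i<j\prec i\}\big)\le\theta.$$

Let $\sigma^\sharp$ list all events in the order $\prec$. Let $\sigma^\flat$ be $\sigma^\sharp$ with the discarded events removed.

**Proposition 8.** *Let $\tau$ be a $k$-sketch of $\sigma$ and let $\theta=\operatorname{res}_k(\sigma)/(2k)$. There is a $\theta$-rearrangement such that $\tau$ is obtained from $\sigma^\flat$ by adding up groups of consecutive events with equal letters. In particular, $\Phi(\tau)=\Phi(\sigma^\flat)$.*

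*Proof.* Put $R=\operatorname{res}_k(\sigma)$ and fix an optimal set $G$ in Definition 2. Partition $[L]$ into at most $k$ intervals $I_s$ such that all indices in $G\cap I_s$ carry one letter $\beta_s$.

To each event of an intermediate state attach its *packet*, the set of original indices whose weights were added to form it. The largest index of a packet is its *anchor*. Two properties hold in raw states and are preserved by products, pruning and joining:

- packets are listed in increasing order of their anchors;
- packets of the same letter are *separated*: if $P$ precedes $Q$, then $\max P<\min Q$.

*Step 1: each letter has discarded weight at most $R/(4k)$.* Let $\Delta$ be the sum of the values $d$ over all reductions. Let $\Delta_a$ be the total subtracted from counters of $a$, and let $f_a$ be the weight of $a$ in $\sigma$. Then
$$\Delta_a\le\min(\Delta,f_a),\qquad \sum_a\Delta_a\ge(5k+1)\Delta.$$
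The letters other than the $\beta_s$ have total weight at most $R$. Hence $(5k+1)\Delta\le k\Delta+R$, and so $\Delta\le R/(4k)$.

In every state, the weight of $a$ in the stream is at least $\nu_a$, because all operations preserve this inequality. In the final state $\nu_a=f_a-\Delta_a$. So the discarded weight of $a$ is at most $\Delta_a\le R/(4k)$.

*Step 2: two non-adjacent packets that are joined have total weight at most $R/(4k)$.* Just before such a join there are $n>35k$ packets with at most $5k$ letters, and adjacent packets have different letters.

Call a packet *foreign* if its anchor lies in an interval $I_s$ and its letter is not $\beta_s$. The $n_s$ packets anchored in $I_s$ are consecutive, so at least $(n_s-1)/2$ of them are foreign. In total at least $(n-k)/2\ge17k$ packets are foreign. At least $12k$ of these packets $P$ have a next packet $P^+$ of the same letter.

Suppose $P\cup P^+$ meets $G\cap I_s$. Then its letter is $\beta_s$, so the anchor of $P$ lies outside $I_s$. Thus $P\cup P^+$ has indices on both sides of one of the two boundaries of $I_s$. By separation, at most two successive pairs of letter $\beta_s$ straddle a given boundary. Hence at most $4k$ of our pairs meet $G$.

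At least $8k$ pairs therefore avoid $G$. Each packet belongs to at most two pairs, so their weights sum to at most $2R$. The lightest pair weighs at most $R/(4k)$.

*Step 3: lags.* The *lag* of a packet is the weight of its indices that are smaller than the anchor of the preceding packet. The first packet has lag $0$. We claim that every lag is at most $R/(4k)$.

Lags are $0$ in raw states, and products do not change them. Removing a packet from its position cannot increase the lag of the packet after it. If adjacent packets $P,Q$ are joined, separation shows that the union has the lag of $P$. If they are not adjacent, the lag of the union is at most its weight, and Step 2 applies. This proves the claim.

*Step 4: the order.* Define $\prec$ by listing the final packets in order, each in increasing order, followed by the discarded indices. Separation gives (R1).

For (R2), suppose $i\notin D$, $a_i=a$ and $i<j\prec i$. Let $P$ be the packet of $i$. Then $j$ lies in an earlier packet. So the anchor $t$ of the packet preceding $P$ satisfies
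$$i<j\le t<\max P.$$
Thus $i$ contributes to the lag of $P$. Also $\min P<j<\max P$, and by separation this determines $P$ from $a$ and $j$. All such $i$ together weigh at most $R/(4k)$ by Step 3. Adding the bound of Step 1 gives (R2). ∎

### 3.2. The error of a rearrangement

**Lemma 9.** *For a $\theta$-rearrangement and a nonempty word $w$,*
$$-\theta\,\Psi_{\partial w}(\sigma^\sharp)\le\Psi_w(\sigma)-\Psi_w(\sigma^\flat)\le\theta\,\Psi_{\partial w}(\sigma).$$

*Proof.* For the upper bound, consider a set $S$ that spells $w$ in $\sigma$ but is not an occurrence of $w$ in $\sigma^\flat$. Choose an index $i\in S$ as follows. If $S$ meets $D$, take $i\in S\cap D$. Otherwise the two orders differ on $S$, and we take $<$-consecutive elements $i<j$ of $S$ with $j\prec i$. In this second case $a_i\ne a_j$ by (R1), so $i$ occupies the last position of a run of $w$.

The set $S'=S\setminus\{i\}$ spells a word of $\partial w$ in $\sigma$. Fix $S'$. Its word determines the run from which a letter was deleted, and hence determines $a_i$. If that run ends at position $r$, then in the second case $j$ is the $r$-th element of $S'$.

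So all indices $i$ that arise with this $S'$ lie in a single set of the form (R2). Summing $\lambda^S=\lambda_i\lambda^{S'}$ over $i$ and then over $S'$ gives the upper bound.

For the lower bound, let $S$ spell $w$ in $\sigma^\flat$ but not in $\sigma$. It has $\prec$-consecutive elements $j\prec i$ with $i<j$. By (R1), $i$ occupies the first position $r$ of a run of $w$. The set $S'=S\setminus\{i\}$, read in the order $\prec$, determines that run. It therefore determines $a_i$ and also $j$, which is its $(r-1)$-st element. By (R2), the sum of $\lambda^S$ over these sets is at most $\theta\Psi_{\partial w}(\sigma^\flat)\le\theta\Psi_{\partial w}(\sigma^\sharp)$. ∎

**Lemma 10.** *For a $\theta$-rearrangement, $\operatorname{res}_k(\sigma^\sharp)\ge\operatorname{res}_k(\sigma)-k\theta$.*

*Proof.* Take an optimal set for $\sigma^\sharp$, with runs $B_1\prec\dots\prec B_r$ and $r\le k$. For $s\ge2$, let $j_s$ be the $<$-largest index in $B_1\cup\dots\cup B_{s-1}$. Remove from $B_s$ all indices $i<j_s$. They satisfy $i<j_s\prec i$, so by (R2) they weigh at most $\theta$. What remains has at most $k$ runs in $\sigma$. ∎

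### 3.3. Random substreams

It remains to show that $\Psi_w$ and $\Psi_{\partial w}$ are small when the residual is large. We represent level $m$ as an independent sample conditioned on its size, as in rejective sampling [9].

Fix $1\le m\le L$ and put
$$z=\frac{e_{m-1}}{e_m},\qquad x_i=z\lambda_i,\qquad Z=\prod_i(1+x_i).$$
Call event $i$ *large* (at level $m$) if $x_i>1$. Let the random set $S$ contain each $i$ independently with probability $x_i/(1+x_i)$. Let $W$ be the word it spells, let $W_I$ be the word spelled by $S\cap I$, and let $V=\operatorname{Var}|S|$. Then
$$\mathbb P(W=v)=\frac{z^{|v|}\Psi_v(\sigma)}Z,\qquad \mathbb P(|S|=j)=\frac{z^je_j}Z.\tag{3.1}$$

**Lemma 11.**

1. *The $x_i$ other than the $m-1$ largest sum to at most $m$. Consequently fewer than $2m$ events are large, and $1+V\le2m$.*
2. *$\mathbb P(|S|=m)\ge1/(6\sqrt{1+V})$.*
3. *$[L]$ can be cut into a left and a right interval, possibly empty, such that each of them, say $I$, satisfies $\max_j\mathbb P(|S\cap I|=j)\le3/\sqrt{1+V}$.*

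*Proof.* (1) Let $t$ be the sum of all weights except the $m-1$ largest. Then
$$me_m=\sum_{|T|=m-1}\lambda^T\,\lambda([L]\setminus T)\ge e_{m-1}t,$$
so $zt\le m$. This bounds the number of large events. Event $i$ contributes at most $\min(\frac14,x_i)$ to $V$, so $V\le\frac{m-1}4+m$.

(2) Newton's inequalities give $e_j^2\ge e_{j-1}e_{j+1}$. So the ratios $ze_j/e_{j-1}$ are nonincreasing in $j$, and they equal $1$ at $j=m$. Hence $m$ is a most likely value of $|S|$. By Chebyshev's inequality, a set of at most $4\sqrt V+1\le\sqrt{17(1+V)}$ integers has probability at least $\frac34$. The claim follows since $3/(4\sqrt{17})>\frac16$.

(3) Cut where the accumulated variance first reaches $V/2$. Each side then has variance $V'\ge V/2-\frac14$. For a Bernoulli variable with parameter $q$,
$$|1-q+q\mathrm e^{\mathrm it}|^2=1-2q(1-q)(1-\cos t).$$
So the characteristic function of $|S\cap I|$ has modulus at most $\exp(-2V't^2/\pi^2)$ on $[-\pi,\pi]$. If $V\ge1$, then $V'\ge(1+V)/8$, and Fourier inversion bounds every atom by $\sqrt{\pi/(8V')}\le3/\sqrt{1+V}$. If $V<1$, the claim is trivial. ∎

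Define the *impurity* of $B\subset[L]$ by
$$\operatorname{imp}(B)=\lambda(B)-\max_a\lambda(\{i\in B:a_i=a\}).$$
It is superadditive over disjoint sets. Call an interval *mixing* if it contains a set $B$ with no large events and $z\operatorname{imp}(B)\ge1$. Put $\kappa=9/10$.

**Lemma 12.** *If $I$ is mixing, then $\mathbb P(W_I\text{ is a prefix of }u)\le\kappa$ for every word $u$.*

*Proof.* Take $B\subset I$ as in the definition. Assign the letters one by one to two classes, always choosing the class that currently has less weight in $B$. The final weights differ by at most the largest letter weight. So each class has weight at least $\operatorname{imp}(B)/2\ge1/(2z)$.

We can thus choose $X,Y\subset B$, with letters from the first and second class respectively, such that $z\lambda(X)$ and $z\lambda(Y)$ lie in $[\frac12,1]$. To do so, take a single event with $x_i\ge\frac12$ if the class has one. Otherwise add events until the sum reaches $\frac12$.

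The probability that $S$ contains exactly one index of $X$ and none of $Y$ is
$$\frac{z\lambda(X)}{\prod_{i\in X\cup Y}(1+x_i)}\ge z\lambda(X)\,\mathrm e^{-z\lambda(X)-1}\ge\tfrac12\mathrm e^{-3/2}>\tfrac1{10}.$$
The same holds with $X$ and $Y$ exchanged.

Condition on $S\setminus(X\cup Y)$. On these two events, $W_I$ has the same length but different numbers of letters from the first class. A prefix of $u$ is determined by its length. So on the whole of at least one of the two events, $W_I$ is not a prefix of $u$. ∎

**Lemma 13.** *Suppose that $\operatorname{res}_k(\sigma)\ge k\theta>0$ and that at most $k/4$ events are large. Then there are at least $\frac k8\min(1,z\theta)-1$ disjoint mixing intervals.*

*Proof.* Starting from the left, repeatedly cut off a shortest interval of impurity at least $\theta$. This gives $n$ intervals and a remainder of impurity less than $\theta$.

In each of the $n$ intervals, keep the last event, and among the other events keep those carrying their heaviest letter. In the remainder, keep the heaviest letter. We have kept at most $2n+1$ runs and lost weight less than $(n+1)\theta$. If $n<k/2$, this contradicts $\operatorname{res}_k(\sigma)\ge k\theta$. Hence $n\ge k/2$, and at least $k/4$ of the intervals contain no large event.

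Group the latter, in order, into batches of $g=\lceil1/(z\theta)\rceil\le2/\min(1,z\theta)$. By superadditivity, the smallest interval containing a full batch is mixing. These intervals are disjoint, and there are at least $k/(4g)-1$ of them. ∎

**Proposition 14.** *There are absolute constants $C,c>0$ such that, under the assumptions of Lemma 13, every word $w$ of length $m$ satisfies*
$$\Psi_w(\sigma)+z^{-1}\Psi_{\partial w}(\sigma)\le C\exp\big(-ck\min(1,z\theta)\big)\,e_m.$$

*Proof.* Cut $[L]$ as in Lemma 11(3). The cut splits at most one of the intervals from Lemma 13. So one side contains $r$ disjoint mixing intervals, where
$$r\ge\tfrac k{16}\min(1,z\theta)-1.$$
Reversing the stream and $w$ if necessary, we may assume that this is the left side $I$.

Let $U$ be the set of prefixes of words in $\{w\}\cup\partial w$. We claim that
$$\mathbb P(W_I\in U)\le(r+1)\kappa^{r-1}.\tag{3.2}$$
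This is trivial for $r=0$. Otherwise enlarge the mixing intervals until they partition $I$. Then $W_I=W_1\cdots W_r$, with independent factors to which Lemma 12 applies. By successive conditioning, $W_1\cdots W_s$ is a prefix of $w$ with probability at most $\kappa^s$.

A word $v$ that is not a prefix of $w$ begins at most one word $w'\in\partial w$. Indeed, suppose it begins $w'$, and let $t$ be the first position where $v$ and $w$ differ. The deletion occurred at or before $t$, which forces $w'=w_1\cdots w_{t-1}w_{t+1}\cdots w_m$.

Now consider the event that $W_I\in U$ and that $s$ is the first index for which $W_1\cdots W_s$ is not a prefix of $w$. The first $s-1$ factors must follow $w$. The last $r-s$ factors must follow a word $w'$ determined by the first $s$. So this event has probability at most $\kappa^{s-1}\kappa^{r-s}$. Sum over $s$, and add $\kappa^r$ for the case that $W_I$ is a prefix of $w$. This proves (3.2).

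If $W\in\{w\}\cup\partial w$, then $W_I\in U$, and the right side of the cut must contribute one of two lengths determined by $W_I$. Independence and Lemma 11 give
$$\mathbb P(W\in\{w\}\cup\partial w)\le(r+1)\kappa^{r-1}\frac6{\sqrt{1+V}}\le36(r+1)\kappa^{r-1}\,\mathbb P(|S|=m).$$
Multiply by $Z/z^m$ and use (3.1). Since $(r+1)\kappa^r=O(\kappa^{r/2})$, the lower bound on $r$ finishes the proof. ∎

### 3.4. Combining the estimates

Put $C_0=C/c$.

**Proposition 15.** *Consider a $\theta$-rearrangement with $\theta=\operatorname{res}_k(\sigma)/(2k)$. Let $1\le m\le L$, and suppose that at most $k/4$ events are large at level $m$. Then*
$$|\Psi_w(\sigma)-\Psi_w(\sigma^\flat)|\le\frac{C_0}k\,e_m\qquad\text{for all }|w|=m.$$

*Proof.* If $\theta=0$, Lemma 9 gives zero error. Let $\theta>0$. The stream $\sigma^\sharp$ has the same weights as $\sigma$, hence the same $z$, $e_m$ and large events. By Lemma 10, both streams have residual at least $k\theta$. So Proposition 14 applies to both.

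If $z\theta\le1$, Lemma 9 bounds the error by
$$C\,z\theta\,\mathrm e^{-ckz\theta}\,e_m\le\frac C{ck}\,e_m.$$
If $z\theta>1$, then $\Psi_w(\sigma)$ and $\Psi_w(\sigma^\flat)\le\Psi_w(\sigma^\sharp)$ both lie in $[0,C\mathrm e^{-ck}e_m]$. The claim follows from $\mathrm e^{-ck}\le1/(ck)$. ∎

*Proof of Theorem 4(1), (2) and Corollary 5.* The empty word has zero error. Let $m=|w|\ge1$, and take the rearrangement from Proposition 8.

For unit weights we have $\hat\Psi=\Psi(\sigma^\flat)$ and $z=m/(L-m+1)$. If $m\le L/2$, no event is large, and Proposition 15 gives part (2).

For part (1), rearrange $\sigma^{(n)}$ by moving or discarding the $n$ copies of each event together, in their original order. Conditions (R1) and (R2) hold with the same $\theta$, and the residual is unchanged.

Large events of $\sigma^{(n)}$ come in groups of $n$, and by Lemma 11(1) there are fewer than $2m$ of them. So for $n\ge2m$ there are none. Apply Proposition 15 and let $n\to\infty$. By (2.1) and $\Phi(\sigma^\flat)=\Phi(\tau)$, this gives part (1). The same limit in Lemma 9, with $\Psi_{\partial w}\le e_{m-1}$, gives Corollary 5.

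Finally, Algorithm 1 holds $O(k)$ events and counters, and it reduces once per batch of $k$ events. To reduce, sort the counters and sort the events by letter. Keep the events in linked lists, the adjacent equal-letter pairs in a list, and all successive pairs in a heap. A join changes $O(1)$ entries. So a reduction costs $O(k\log 2k)$ operations. ∎

## 4. Applications: pattern queries and heavy patterns

### 4.1. Pattern queries

To evaluate $\Phi_w(\tau)$, multiply the at most $35k$ exponentials from left to right, keeping only the coordinates of prefixes of $w$. This takes $O(|w|^2/\epsilon)$ operations. No bound on $|w|$ has to be chosen while the stream is read.

**Remark 16.** If letter names are very long, first hash them as in [12], using one 2-universal function $h$ with $\lceil1/(\epsilon\delta)\rceil$ values. Coordinate $h(w)$ of the hashed stream exceeds $\Phi_w(\sigma)$ by the sum of $\Phi_v(\sigma)$ over $v\ne w$ with $h(v)=h(w)$. This sum has mean at most $\epsilon\delta\|\Phi(\sigma)\|_{(|w|)}$.

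By Markov's inequality, a sketch of the hashed stream answers each query to accuracy $2\epsilon$ with probability at least $1-\delta$. The alphabet then enters only through a seed of $O(\log|A|)$ bits.

### 4.2. Heavy patterns

Call $w$ *$\rho$-heavy* if $\Phi_w(\sigma)\ge\rho\,\|\sigma\|^{|w|}/|w|!$. One further counter records $\|\sigma\|$. Theorem 4(1) then gives the following at once.

**Corollary 17.** *For every $\rho>2\epsilon$, the set*
$$\hat{\mathcal H}=\big\{w:\ \Phi_w(\tau)\ge(\rho-\epsilon)\,\|\sigma\|^{|w|}/|w|!\big\}$$
*contains every $\rho$-heavy word, and all its members are $(\rho-2\epsilon)$-heavy.*

The threshold may be chosen after the pass. Unlike the heavy hitter patterns of [12], these words may contain rare letters, as in Section 1.2.

## Appendix A. Subsequences with unequal weights

With unequal weights, the total weight of a packet $P$ does not determine $\prod_{i\in P}(1+\lambda_ia)$. We keep the heaviest events exactly and describe the others by power sums.

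*Proof of Theorem 4(3).* Put
$$k=8M+\Big\lceil\frac{C_0+18}\epsilon\Big\rceil,\qquad J=1+\lceil3/\eta\rceil,\qquad N=\big\lceil4M(kM^2)^{1/J}\big\rceil.$$
Run Algorithm 1 with this $k$ and two additions.

- Keep a table $H$ of the $N$ heaviest events read so far, breaking ties by arrival. Each entry has a pointer to its packet, or a mark that it was discarded.
- For each packet $P$, keep $s_j(P)=\sum_{i\in P\setminus H}\lambda_i^j$ for $1\le j\le J$.

A join adds the power sums and redirects the pointers. An event leaving $H$ adds its powers to the sums of its packet, if it has one.

The memory is $O(Jk+N)$. The weighted arithmetic–geometric mean inequality gives
$$k^{1/J}M^{1+2/J}\le k+M^{(J+2)/(J-1)}\le k+M^{1+\eta},$$
so the memory is as claimed.

Write $b_P$ for the letter of $P$. The estimate is the following product over the packets, in order:
$$\hat\Psi=\prod_P\Bigg[\prod_{i\in P\cap H}(1+\lambda_ib_P)\cdot\exp\Big(\sum_{j=1}^J\frac{(-1)^{j-1}}j\,s_j(P)\,b_P^j\Big)\Bigg].$$

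Let $1\le m=|w|\le M$. If $m\le L$, fewer than $2m\le k/4$ events are large. So Proposition 15 gives $|\Psi_w(\sigma)-\Psi_w(\sigma^\flat)|\le C_0e_m/k$. If $m>L$, both coordinates vanish. It remains to compare $\hat\Psi$ with $\Psi(\sigma^\flat)$. They are equal if $L\le N$, so assume $L>N$.

Use the notation of Section 3.3. Lemma 11(1) gives
$$\sum_{i\notin H}x_i\le m,\qquad x_i\le\frac m{N-m+1}\le\frac{2M}N\le\frac12\quad\text{for }i\notin H.$$
The series $\hat\Psi$ arises from $\Psi(\sigma^\flat)$ by multiplying each factor $1+\lambda_ia_i$ with $i\notin H$ by $\exp(E_i)$, where
$$E_i=\sum_{j>J}\frac{(-\lambda_ia_i)^j}j.$$
The norm $\|f\|_z=\sum_v|f_v|z^{|v|}$ is submultiplicative, and $\|E_i\|_z\le x_i^{J+1}$. Hence
$$\sum_{i\notin H}\|E_i\|_z\le m\,(2M/N)^J\le\frac1{kM}.$$
Write $\exp(E_i)=1+(\exp(E_i)-1)$ and expand the product. This gives
$$\|\hat\Psi-\Psi(\sigma^\flat)\|_z\le Z\big(\mathrm e^{1/(kM)}-1\big)\le\frac{2Z}{kM}.$$
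By (3.1) and Lemma 11, $Z\le6\sqrt{2m}\,z^me_m\le9Mz^me_m$. So $|\hat\Psi_w-\Psi_w(\sigma^\flat)|\le18e_m/k$. The total error is at most $(C_0+18)e_m/k\le\epsilon e_m$. ∎

## Appendix B. Lower bounds

The usual encoding argument for frequencies extends to any single level.

**Proposition 18.** *Let $m\ge1$, $0<\epsilon\le\frac16$, $s=\lfloor1/(6\epsilon)\rfloor$ and $|A|>2s$. Consider a sketch of unit-weight streams that answers queries of length $m$, for $\Phi$ or for $\Psi$, with the accuracy (1.1).*

1. *If it is deterministic, it needs $\Omega(s\log(|A|/s))$ bits.*
2. *If it is randomized and each query succeeds with probability at least $\frac23$, it needs $\Omega(s)$ bits.*
3. *A deterministic sketch for $\Psi$ that works for all stream lengths also needs $\Omega(m\log|A|)$ bits.*

*Proof.* Reserve a letter $o$, and form $s$ disjoint groups of $q=\lfloor(|A|-1)/s\rfloor$ other letters. Choose a letter $u_j$ from each group. Consider the stream spelling $u_1\cdots u_s\,o^{(m-1)s}$.

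For $a\ne o$, the share of $ao^{m-1}$ in level $m$ is $0$ if $a$ was not chosen. If $a$ was chosen, the shares for $\Phi$ and $\Psi$ are respectively
$$\frac1s\Big(1-\frac1m\Big)^{m-1}\qquad\text{and}\qquad\frac1s\prod_{j=0}^{m-2}\frac{(m-1)s-j}{ms-1-j},$$
both read as $1/s$ when $m=1$. Each factor in the product is at least $1-1/m$. So both shares are at least $1/(\mathrm es)>2\epsilon$, and a correct answer reveals whether $a$ was chosen.

A deterministic sketch therefore has at least $q^s$ states, which proves (1).

For (2), use two letters per group, chosen independently and uniformly, and condition on the random bits of the algorithm. By Fano's inequality, the memory has mutual information at least $1-h_2(\frac13)>0$ with each choice, where $h_2$ is the binary entropy. Since the choices are independent, the memory has entropy at least $s(1-h_2(\frac13))$.

For (3), take $L=m$. Level $m$ of $\Psi$ then consists of the word of the stream alone, so all $|A|^m$ streams need different states. ∎

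The dependence on $L$ follows from Wang [19, Theorem 1.1]. For $s\ge2$ and $L\ge3s$, a deterministic streaming algorithm that estimates all letter counts of a word in $[s]^L$ within $L/(3(s-1))$ needs $\Omega(s\log(L/s))$ bits.

Take $s=\lfloor1/(3\epsilon)\rfloor$ and combine this with Proposition 18(1) and Theorem 4. For unit weights, $\epsilon\le\frac16$ and $|A|,L\ge\epsilon^{-2}$, the deterministic one-pass complexity of (1.1) for the whole signature is
$$\Theta\big(\epsilon^{-1}\log(|A|L)\big)\text{ bits.}$$

## Appendix C. Algorithms

**Algorithm 1** (one-pass $k$-sketch).

```
Initialize:  τ ← empty stream;  ν ← 0

Process:     for each batch of k events (the last may be shorter)
                 for each event (λ, a) of the batch
                     append (λ, a) to τ;  ν[a] ← ν[a] + λ
                 d ← (5k+1)-st largest counter, or 0 if there is none
                 ν[a] ← max(ν[a] − d, 0) for every stored letter a
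                 delete all zero counters, and their letters' events from τ
                 while τ has more than 35k events
                     if two adjacent events share a letter
                         choose such a pair
                     else
                         choose two successive occurrences of one letter
                         with least total weight
                     add the earlier weight to the later event
                     delete the earlier event

Output:      τ;  on query w, return Φ_w(τ)
```
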